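# How Large Is the Lossless Backbone of an Influence Network?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An independent-cascade model fitted to a log has two natural sizes: the number $k_1$ of links needed to give every observed propagation a possible cause, and the number $k_2$ needed to reach maximum likelihood. The first is a hitting-set number and ignores the probabilities. We ask whether it controls the second.

If each user performs at most $n$ actions, the worst-case ratio $k_2/k_1$ is $\Theta(n)$. We prove an inequality, valid for every random log, which shows that uncertainty in the number of failed influence attempts reduces this ratio. If the users of an arbitrary log each add $O(\varepsilon n)$ actions that nobody copies, with Laplace-distributed counts and $\varepsilon n$ at least logarithmic, the expected ratio is $1/\varepsilon$ times two logarithmic factors. If the cascade model itself generates the log, with bounded total influence at each node and $\Theta(n)$ expected exposures per link ($n$ at least logarithmic), the ratio of the expected sizes is $\tilde O(\sqrt n)$, however dense the true network is. Both bounds concern the exact, unregularized maximum-likelihood network. The inequality is tight up to a constant factor, and both consequences are tight up to logarithmic factors.

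**Keywords:** Social Networks, Influence, Sparsification, Smoothed Analysis

## 1. INTRODUCTION

A sparse influence network is easier to inspect and cheaper to compute with than a dense one. An analyst would therefore like to know how far a network can be pruned before its description of the data gets worse.

Mathioudakis, Bonchi, Castillo, Gionis and Ukkonen [8] fit the independent cascade model [6] to a log, and then look for the $k$ arcs that retain the most likelihood. As $k$ grows, their algorithm SPINE passes two landmarks. At the first, the likelihood becomes non-zero. At the second, it reaches that of the full network. On one dataset, with 466,284 arcs, the landmarks are at 25,688 and 38,899 arcs. On another they are at about 90,000 and 250,000.

It is not clear why the two should be close. The first asks for just one possible influencer per activation, and finding the fewest arcs that provide this is the Hitting Set problem. The second is the support size of the solution of a concave program, which could spread its weight over many similar arcs. In this paper we show that the hitting sets do bound the support, once the log contains some randomness.

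Write $m$ for the number of actions and $D$ for the set of social arcs. Our contributions are the following.

- We define the two sizes $k_1$ and $k_2$, and observe that their worst-case ratio is $\Theta(n)$ when each user performs at most $n$ actions (Section 4).
- We assign to each arc a *spread*, which measures the uncertainty in its failure count. For every random log, the expected total spread of the arcs with positive fitted probability is at most $7\log(m+1)$ times the expected cost of a cheapest hitting set, where an arc costs its number of exposures (Section 5).
- We let each user of an arbitrary log add a truncated-Laplace number of uncopied actions, at most $2\varepsilon n$. If $\lfloor\varepsilon n\rfloor\ge1+\log|D|$, the expected ratio becomes $O(\varepsilon^{-1}\log m\log|D|)$ (Section 6.1).
- We obtain the ratio $\tilde O(\sqrt n)$ with no added noise, for logs generated by a cascade model with bounded total influence at each node. The same holds for arbitrary logs whose records are lost independently at a constant rate. In both cases every arc must have $\Theta(n)$ expected exposures, with $n$ at least logarithmic (Section 6.2).
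- We prove nearly matching lower bounds, and show that the bound on total influence cannot be dropped (Section 7).

Once the budget covers all arcs of positive probability, the sparsification problem of [8] is solved by keeping them. Our results thus limit the range of budgets in which that problem is non-trivial. We report no experiments, and our constants are too large to predict the particular ratios quoted above.

## 2. RELATED WORK

Saito et al. [14] estimate cascade probabilities by EM. Myers and Leskovec [10] and Netrapalli and Sanghavi [11] cast the estimation as a convex program, and we use the parametrization of [11]. Gomez-Rodriguez et al. [4] remark, for a continuous-time model, that the survival terms of the likelihood act as a weighted $\ell_1$ penalty and so encourage sparsity. The guarantees on the support that we know of assume a sparse true network. They use thresholding under correlation decay [11], or an added penalty under incoherence or restricted-eigenvalue conditions [3, 13]. We use neither a threshold nor a penalty, and our main inequality needs no true network.

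Our question is closest to work on *self-regularization*. The classical bound on the support of a mixture estimator is the number of observations, by Carathéodory's theorem [7]. Polyanskiy and Wu [12] improve it to a logarithm for one-dimensional Gaussian mixtures with subgaussian mixing distribution. Jiang [5] proves a polylogarithmic bound for Gaussian mixtures over a compact parameter set, after a small random reweighting of the observations. These results rely on analyticity or on low-rank approximation. In our setting the kernel is the incidence matrix of an arbitrary set system, and the governing parameter is a hitting-set number. Slawski and Hein [15] show that non-negativity can replace regularization in least squares, for suitable designs.

The perturbation model follows smoothed analysis [16]. Fixing all costs but one and varying the last comes from the isolation lemma [9] and its use by Beier and Vöcking [1]. Random quadratic programs on a simplex are known to have sparse solutions [2], and the sensitivity of the lasso is tied to its support size [17]. We know of no earlier bound on a maximum-likelihood support in terms of hitting sets, beyond the one that follows from Carathéodory's theorem (Lemma 1).

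## 3. PRELIMINARIES

We use the model of [8]. A *social arc* $(u,v)\in D$ means that $v$ follows $u$. An extra node $\Omega$ acts before everyone else and has an arc to every node. The log holds the traces of $m$ actions. We assume $m,|D|\ge2$, use natural logarithms, and set $\lambda=\log(m+1)$.

If $v$ performs action $\alpha$, the nodes it follows that acted strictly earlier are split in two. Those that acted at most $\Delta t$ earlier form $F^+_\alpha(v)$, and the others form $F^-_\alpha(v)$. If $v$ does not perform $\alpha$, then $F^+_\alpha(v)$ is empty and $F^-_\alpha(v)$ contains all followed nodes that did.

Our upper bounds hold for every $\Delta t$, including the value $\infty$ used in the experiments of [8]. Our examples use *discrete time*: $\Delta t=1$, node $\Omega$ acts at step 0, and the nodes that act at step 1 are called *seeded*.

**The likelihood.** An *activation* is a pair $i=(\alpha,v)$ with $F^+_\alpha(v)\neq\emptyset$. Let $F_i$ be the set of arcs from $F^+_\alpha(v)$ to $v$. The activation is *social* if $F_i$ contains a social arc.

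For an arc $e=(u,v)$, the *failure count* $n_e$ is the number of actions with $u\in F^-_\alpha(v)$. Its number of *exposures* is
$$N_e=n_e+|\{i:e\in F_i\}|\le m .$$
Give arc $e$ the weight $\theta_e=-\log(1-p_e)\in[0,\infty]$, and let $x_i=\sum_{e\in F_i}\theta_e$. With the convention $0\cdot\infty=0$, the log-likelihood is
$$\sum_i\log\bigl(1-\exp(-x_i)\bigr)-\sum_e n_e\theta_e. \tag{1}$$
This function is concave, and it splits into one problem per node $v$, involving only the arcs into $v$. We call any maximizer a *fit*. Define
$$r(x)=\frac1{\exp(x)-1},\qquad q(x)=-r'(x)=r(x)\bigl(1+r(x)\bigr)=\sum_{k\ge1}k\exp(-kx),$$
with $r(\infty)=q(\infty)=0$. Note that $q$ is convex and that $x\,r(x)\le1$. The optimality conditions of (1) are
$$\sum_{i:\,e\in F_i}r(x_i)\le n_e\quad\text{for every arc }e,\text{ with equality if }\theta_e>0. \tag{2}$$

## 4. LOSSLESS BACKBONES

The *backbone* $B$ of a fit is its set of social arcs with positive probability. Let $k_2$ be the least size of a backbone. A subnetwork of a fit that loses no likelihood is again a fit, so bounds that hold for all fits apply to it.

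A set of arcs is a *cover* if it meets $F_i$ for every social activation $i$. Let $k_1$ be the least size of a cover made of social arcs. In discrete time, this is the least number of social arcs in a network of non-zero likelihood, and so $k_1\le k_2$. We also use the weighted version
$$T=\min\Bigl\{\sum_{e\in H}N_e: H\text{ is a cover}\Bigr\},$$
in which arcs from $\Omega$ are allowed. If each user performs at most $n$ actions, then $T\le nk_1$.

**Problem 1.** *Bound the size of the backbone in terms of $k_1$ or $T$.*

We start with the classical argument [7].

**Lemma 1.** *For every log, $k_2\le T$.*

*Proof.* Take a fit. For each activation that contains an arc with no failures, choose one such arc and give it probability 1. Give all other arcs without failures probability 0. The result is still a fit.

Now keep the weights of the arcs from $\Omega$ fixed. Over the social arcs with $n_e\ge1$, minimize $\sum n_e\theta_e$ subject to $\theta\ge0$ and to preserving $x_i$ for each remaining social activation. A basic optimal solution has at most one positive weight per constraint. Hence $k_2$ is at most the number of social activations, which is at most $T$. ∎

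So $k_2\le nk_1$, and this is tight up to a constant. Let $v$ follow $u_1,\dots,u_d$, with $d\ge2$. For each $l$, take an action in which all of them except $u_l$ are seeded and $v$ acts next. Add $d$ actions in which all of them are seeded and $v$ does not act. Then $n=2d-1$ and $k_1=2$. The values $x_i$ determine the $d$ weights, so (1) is strictly concave in those weights. Their optimum is therefore unique and symmetric, and $k_2=d$.

This example depends on the failure counts being finely balanced. We next show what happens when they are uncertain.

## 5. THE MAIN INEQUALITY

We assign a charge to each social arc of a fit. Call $e$ *essential* if it belongs to the backbone of every fit. Let $h_e=0$ if $n_e=0$, and otherwise let
$$h_e=\theta_eQ_e,\qquad\text{where }Q_e=\sum_{i:\,e\in F_i}q(x_i).$$
The *charge* of $e$ is $c_e=h_e+\mathbf 1\{e\text{ is essential}\}$. We show that any cover pays for all the charges, and that an arc with a small charge cannot survive many extra failures.

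### 5.1 The total charge

**Lemma 2.** *For every log and every fit, $\sum_{e\in D}c_e\le2T$.*

*Proof.* By Lemma 1, at most $T$ arcs are essential. Let $H$ be any cover. Exchanging sums and using $x\,q(x)\le1+r(x)$,
$$\sum_{e\in D}h_e\;\le\sum_{i\text{ social}}\bigl(1+r(x_i)\bigr)\;\le\;\sum_{e\in H}\ \sum_{i:\,e\in F_i}\bigl(1+r(x_i)\bigr)\;\le\;\sum_{e\in H}N_e .$$
The last step is (2). ∎

The number $1+r(x_i)$ is the reciprocal of the fitted probability of activation $i$. The proof uses the fact that these reciprocals are feasible for the dual of the hitting-set linear program.

### 5.2 Varying one failure count

Fix a social arc $e=(u,v)$, the sets $F_i$ of the activations of $v$, and the failure counts of the other arcs into $v$. We study the problem at $v$ as $n_e=j$ ranges over $\{0,\dots,m\}$.

**Lemma 3.** *Let $j<j'$, and let $\theta,\theta'$ be fits for these two counts. Write $t=\theta_e$ and $t'=\theta'_e$, and let $h,h'$ be the two values of $h_e$. If $t'>0$, then $e$ is essential at count $j$. If also $j\ge1$, then*
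$$\frac1{m(m+1)}\le t\le\lambda\qquad\text{and}\qquad\log\frac t{t'}\ge\frac2{1+h+h'} .$$

*Proof.* By (2), an activation that contains an arc $e'\ne e$ with $n_{e'}=0$ has $x_i=\infty$ in every fit. It contributes nothing to (1), (2) or $Q_e$, so we discard all such activations and arcs. Every remaining arc other than $e$ has finite weight in every fit.

Since $t'>0$ and $j'\ge1$, equality in (2) shows that $e$ belongs to a remaining activation $i$. If $j=0$, then (2) forces $x_i=\infty$, and hence $t=\infty$, in every fit. So $e$ is essential.

Now let $j\ge1$, so that all weights are finite. Condition (2) for $\theta$ gives
$$\sum_i r(x_i)(x'_i-x_i)\le\sum_{e'}n_{e'}(\theta'_{e'}-\theta_{e'}).$$
Adding the corresponding inequality for $\theta'$, we get
$$\sum_i\bar q_i\,(x_i-x_i')^2\le(j'-j)(t-t'). \tag{3}$$
Here $\bar q_i$ is the mean of $q$ between $x_i$ and $x_i'$, so that $r(x_i')-r(x_i)=\bar q_i(x_i-x_i')$. It follows that $t\ge t'>0$. As $\theta$ was an arbitrary fit, $e$ is essential.

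Both fits now satisfy (2) with equality at $e$, so
$$j'-j=\sum_{i:\,e\in F_i}\bar q_i(x_i-x'_i).$$
By Cauchy–Schwarz and (3), $j'-j\le(t-t')\sum_{i:\,e\in F_i}\bar q_i$. Since $q$ is convex, $\bar q_i\le(q(x_i)+q(x_i'))/2$. Writing $Q,Q'$ for the two values of $Q_e$, we obtain
$$1\le(t-t')\,\frac{Q+Q'}2. \tag{4}$$

From $q=r+r^2$ and (2), both $Q$ and $Q'$ are at most $m+m^2$. So (4) gives the lower bound on $t$. The upper bound follows from $1\le j=\sum_{i:\,e\in F_i}r(x_i)\le m\,r(t)$.

Finally, $Q+Q'\le(h+h')/t'$, so (4) gives $t/t'\ge1+2/(h+h')$. Apply $\log(1+y)\ge2y/(2+y)$. ∎

**Lemma 4.** *Take $s$ distinct counts and, for each, a fit with $\theta_e>0$. If $C$ is the sum of the $s$ charges of $e$, then $s(s-1)\le7\lambda C$.*

*Proof.* By Lemma 3, $e$ is essential at every count but the largest, so $C\ge s-1$. Since $\lambda\ge1$, this settles $s\le7$.

Let $s\ge8$. Drop the largest count, and the count 0 if it is present. List the remaining $s'\ge s-2$ counts in increasing order, with values $t_l$ and $h_l$. Their charges are $1+h_l$. Lemma 3 gives
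$$\sum_{l<s'}\frac2{1+h_l+h_{l+1}}\le\log\frac{t_1}{t_{s'}}\le3\lambda .$$
Also $\sum_{l<s'}(1+h_l+h_{l+1})\le2C$. By Cauchy–Schwarz, $(s-3)^2\le(s'-1)^2\le3\lambda C$. To finish, note that $3s(s-1)\le7(s-3)^2$ for $s\ge8$. ∎

### 5.3 Random logs

Let the log be random, with any distribution. For each social arc $e=(u,v)$, condition on any information that determines the sets $F_i$ of the activations of $v$ and the failure counts of the other arcs into $v$. Let $f_e$ be the conditional probability mass function of $n_e$. The *spread* of $e$ is
$$w_e=\sum_{j<n_e}\min\Bigl\{1,\frac{f_e(j)}{f_e(n_e)}\Bigr\}.$$
Informally, it counts the smaller values of $n_e$ that were about as likely as the observed one.

**Theorem 1.** *For every random log of $m$ actions and every choice of fit,*
$$\mathbb E\sum_{e\in B}w_e\;\le\;7\log(m+1)\;\mathbb E\,T .$$

*Proof.* Fix $e$, condition as above, and write $f=f_e$. Let $J$ be the set of counts for which some fit has $\theta_e>0$. By Lemma 3, $J$ is closed downwards. For $j\in J$, let $c(j)$ be the infimum of the charge of $e$ over all fits at count $j$.

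Lemma 4 remains valid with the values $c(j)$ in place of the charges. Indeed, at every count but the largest of the $s$, all fits have $\theta_e>0$, and the proof does not use the charge at the largest count.

For $y>0$ let $I_y=\{j\in J:f(j)>y\}$. Conditionally,
$$\mathbb E\bigl[w_e\mathbf 1\{e\in B\}\bigr]\le\sum_{\substack{j,j'\in J\\ j<j'}}\min\{f(j),f(j')\}=\int_0^\infty\binom{|I_y|}2dy .$$
By Lemma 4, the right side is at most
$$\frac{7\lambda}2\int_0^\infty\sum_{j\in I_y}c(j)\,dy=\frac{7\lambda}2\sum_{j\in J}f(j)c(j)\le\frac{7\lambda}2\,\mathbb E\,c_e .$$
Remove the conditioning, sum over $e\in D$, and apply Lemma 2. ∎

## 6. APPLICATIONS

### 6.1 Actions that nobody copies

Start from an arbitrary log. Reserve for each user $u$ some extra actions that no other user performs, and let $u$ perform a random number $Z_u$ of them. We call these actions *duds*. The $Z_u$ are independent, and $m$ counts all reserved actions. Duds create no social activation, so they leave $k_1$ unchanged.

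**Corollary 1.** *The following hold for every fit.*

*(a) If each $Z_u$ has a non-increasing probability mass function, such as a uniform or truncated power law, then $\mathbb E\sum_{(u,v)\in B}Z_u\le7\lambda\,\mathbb E\,T$.*

*(b) Suppose each user performs at most $n$ actions in the original log. Let $\varepsilon\le1$, let $R=\lfloor\varepsilon n\rfloor\ge1+\log|D|$, and let $\sigma=\lfloor R/(1+\log|D|)\rfloor$. If $\Pr[Z_u=j]\propto\exp(-|j-R|/\sigma)$ on $\{0,\dots,2R\}$, then*
$$\mathbb E|B|\le O\bigl(\varepsilon^{-1}\log m\,\log|D|\bigr)\,k_1+1 .$$

*Proof.* For $e=(u,v)$, condition on the duds of all users other than $u$. This determines what Section 5.3 requires, and $n_e$ is a constant plus $Z_u$. In case (a), $w_e=Z_u$.

In case (b), suppose $Z_u\ge\sigma$. Each of the $\sigma$ preceding values contributes at least $\exp(-1)$ to the spread, so $w_e\ge\sigma/3$. Shifting $\{0,\dots,\sigma-1\}$ up by $R-\sigma$ shows that
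$$\Pr[Z_u<\sigma]\le\exp(1-R/\sigma)\le1/|D| .$$
Theorem 1 therefore gives $\mathbb E|B|\le21\lambda\,\mathbb E\,T/\sigma+1$. Finally, $T\le3nk_1$. ∎

### 6.2 Independent traces

We now add no noise, and assume only that the traces are independent. For $e=(u,v)$, let $Y_\alpha$ be the trace of $\alpha$ with the record of $u$ hidden, and let $\pi_\alpha=\Pr[u\text{ performs }\alpha\mid Y_\alpha]$. Define
$$U_e=\sum_{\alpha\text{ not performed by }v}\pi_\alpha(1-\pi_\alpha),\qquad\nu_e=\mathbb E\,U_e,\qquad\Lambda=\log\bigl((m+1)^2|D|\bigr).$$

**Lemma 5.** *Let $S$ be a sum of at most $m$ independent Bernoulli variables, with variance $U\ge144\Lambda$. With probability at least $1-m\exp(-\Lambda)$, the spread of the observed value of $S$ is at least $\frac1{12}\sqrt{U/\Lambda}$.*

*Proof.* Let $f$, $\Phi$ and $\mu$ be the mass function, distribution function and mean of $S$. Let the terms have means $\pi_\alpha$, and let $S_\alpha$ be the sum without term $\alpha$. Conditioning on $S_\alpha$ gives an identity familiar from Stein's method:
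$$\mathbb E\bigl[(\mu-S)\mathbf 1\{S\le l\}\bigr]=\sum_\alpha\pi_\alpha(1-\pi_\alpha)\Pr[S_\alpha=l].$$
Also $f(l)\le\Pr[S_\alpha=l]+\Pr[S_\alpha=l-1]$ for each $\alpha$.

Put $y=2\sqrt{U\Lambda}$. Bernstein's inequality gives $\Pr[S<\mu-y]\le\exp(-\Lambda)$. Hence, for all $l\le j$,
$$Uf(l)\le2\,\mathbb E\bigl[(\mu-S)_+\mathbf 1\{S\le j\}\bigr]\le2y\,\Phi(j)+2m\exp(-\Lambda).$$
The observed value $j$ satisfies $\Phi(j)\ge m\exp(-\Lambda)$, except with probability at most $m\exp(-\Lambda)$. When it does, the right side is at most $3y\,\Phi(j)$, and the spread $w$ satisfies
$$w+1\ge\frac{\Phi(j)}{\max_{l\le j}f(l)}\ge\frac U{3y}=\frac16\sqrt{U/\Lambda}.$$
The last quantity is at least 2, and the claim follows. ∎

**Theorem 2.** *If the traces are independent, then for every fit*
$$\sum_{e\in D:\ \nu_e\ge288\Lambda}\sqrt{\nu_e}\;\Pr[e\in B]\;\le\;60\,\Lambda^{3/2}\,\mathbb E\,T+1 .$$

*Proof.* For $e=(u,v)$, condition on all the $Y_\alpha$, and on the full traces of the actions that $v$ performs. This determines what Section 5.3 requires. It leaves $n_e$ equal to a constant plus a sum of independent Bernoulli variables with variance $U_e$.

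The variable $U_e$ is a sum of independent terms in $[0,1/4]$, so Chernoff's bound gives $\Pr[U_e<\nu_e/2]\le\exp(-\nu_e/2)$. If $\nu_e\ge288\Lambda$, Lemma 5 then gives $w_e\ge\sqrt{\nu_e/(288\Lambda)}$, except with probability $(m+1)\exp(-\Lambda)$.

The exceptional events contribute at most $|D|\sqrt m\,(m+1)\exp(-\Lambda)\le1$ to the sum. By Theorem 1 the rest is at most $7\lambda\sqrt{288\Lambda}\;\mathbb E\,T$, and $\lambda\le\Lambda/2$. ∎

Call a cascade model *$\gamma$-bounded* if, at every node other than $\Omega$, the product of $1-p_e$ over all entering and leaving arcs is at least $\gamma$. Equivalently, the total weight at each node is at most $\log(1/\gamma)$. This allows any degrees, any cycles, and supercritical cascades.

**Lemma 6.** *We have $\nu_e\ge\gamma^2\,\mathbb EN_e$ for all $e\in D$ in each of these cases:*

*(i) the traces are drawn independently from a $\gamma$-bounded model;*

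*(ii) the log is obtained from any fixed log by deleting each record of a user performing an action independently with probability $\gamma$.*

*Proof.* Let $e=(u,v)$. In case (ii), each original record of $u$ contributes at least $\gamma\cdot\gamma(1-\gamma)$ to $\nu_e$ and at most $1-\gamma$ to $\mathbb EN_e$.

In case (i), generate a trace by declaring each arc live with its probability. A node acts if a live path reaches it from $\Omega$. Let $\rho(y)$ be the probability that the cascade in the graph without $u$ has trace $y$. Let $a(y)$ be the probability that $u$ has a live arc from $\Omega$ or from a node active in $y$. Let $\beta$ be the probability that no arc leaving $u$ is live. Then
$$P_1=\Pr[Y_\alpha=y,\ u\text{ acts}]\ge\rho(y)a(y)\beta,$$
$$P_0=\Pr[Y_\alpha=y,\ u\text{ does not act}]\ge\rho(y)\bigl(1-a(y)\bigr).$$
The event $Y_\alpha=y$ contributes $P_0P_1/(P_0+P_1)$ to $\mathbb E[\pi_\alpha(1-\pi_\alpha)]$. This expression increases in both arguments, so it is at least
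$$\rho(y)\,a(y)\,\beta\,\bigl(1-a(y)\bigr)\ge\gamma\,\rho(y)\,a(y).$$

Sum over the traces $y$ in which $v$ is inactive. The sum of $\rho(y)a(y)$ is at least the probability that a live path avoiding $v$ reaches $u$ and that no arc into $v$ is live. These two events are independent. The second has probability at least $\gamma$, and the first occurs whenever $e$ is exposed. Summing over the actions completes the proof. ∎

**Corollary 2.** *In either case of Lemma 6, suppose that $n\le\mathbb EN_e\le\kappa n$ for all $e\in D$, where $\gamma^2n\ge288\Lambda$. Then every fit has*
$$\mathbb E|B|=O\bigl(\kappa\,\gamma^{-1}\Lambda^{3/2}\sqrt n\bigr)\,(\mathbb E\,k_1+1).$$

*Proof.* By Chernoff's bound, all social arcs have $N_e\le2\kappa n$, except with probability $|D|\exp(-\kappa n/3)$. Since $T\le m|D|$ always, $\mathbb E\,T\le2\kappa n\,\mathbb E\,k_1+1$. Apply Theorem 2 with $\sqrt{\nu_e}\ge\gamma\sqrt n$. ∎

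**A note on single nodes.** The proofs apply unchanged to the arcs into one node. When $\Delta t=\infty$, the arc from $\Omega$ covers all activations of that node at cost $m$. So if $\nu_e$ is at least a constant fraction of $m$ for all its social arcs, and at least $288\Lambda$, the node keeps $O(\Lambda^{3/2}\sqrt m)$ arcs in expectation. Carathéodory's bound gives only $m$.

## 7. LOWER BOUNDS

All examples are in discrete time. We first show that the logarithm in Theorem 1 is needed.

**Theorem 3.** *Let $b,s\ge1$ be integers, $n=b^24^s$ and $\sigma=n/b$. There is a log with $O(n)$ actions per user and $m=O(sn)$ such that, whenever each user adds at most $\sigma$ duds,*
$$k_1\le2,\qquad T\le14n,\qquad k_2>bs .$$
*If the numbers of duds are independent and uniform on $\{0,\dots,\sigma\}$, then every fit has $\mathbb E\sum_{e\in B}w_e\ge sn/8$, with spreads as in Section 6.1.*

*Proof.* Node $v$ follows a user $z$ and $b$ blocks of $2s$ users each. Besides the duds, the log contains:

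- $n$ *common* actions, in which all block users are seeded and $v$ acts next;
- for each block and each $s$-subset of it, one *private* action, in which that subset and $z$ are seeded and $v$ acts next;
- $n$ actions performed by exactly the block users;
- $8n$ actions performed only by $z$.

There are $b\binom{2s}s\le\sigma$ private actions. The arc $(z,v)$ and any one block arc form a cover of cost at most $10n+4n$. Every block arc has $n\le n_e\le n+\sigma$.

Maximize (1) with the weight of $(z,v)$ held at zero, and let $W$ be the total weight of the block arcs. By (2), $n\,r(W)\le n+\sigma\le2n$, so $W\ge\log(3/2)>2/5$. Multiply (2) by $\theta_e$, sum over the block arcs, and use $x\,r(x)\le1$ on the private activations. This gives $nW\le nW\,r(W)+\sigma$, and hence
$$n\,r(W)\ge n-\tfrac52\sigma .$$

Let $M$ be the sum of $r(x_i)$ over the private activations of one block. Averaging (2) over that block gives $n\,r(W)+M/2\le n+\sigma$, so $M\le7\sigma$. The left side of (2) for $(z,v)$ is thus at most $7n$, while the right side is at least $8n$. So our restricted optimum is a fit. Since this inequality is strict, concavity implies that every fit gives $(z,v)$ weight zero.

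The backbone must therefore meet every $s$-subset of every block, which takes at least $s+1$ arcs per block.

For uniform duds, $w_{(u,v)}=Z_u$. As $\sigma$ is a multiple of 4, a block has in expectation at most $s/2$ users with $Z_u<\sigma/4$. Each block thus contributes at least $(s/2)(\sigma/4)$ to the expected total spread. ∎

When $\log b=O(s)$ we have $s=\Theta(\log m)$, so Theorem 1 is tight up to a constant factor. Taking $\varepsilon=\Theta(1/b)$ shows that in this range Corollary 1(b) is tight up to the factor $\log|D|$.

We turn to logs generated by the model.

**Theorem 4.** *For large $d$ and $m=\lceil200d^2\log d\rceil$, there is a $\frac18$-bounded model with $\mathbb EN_e=m/2$ for all $e\in D$, whose logs have $\mathbb E\,k_1=O(d\log d)$ and, with probability $1-o(1)$, $k_2>d^2/2$. Hence $\mathbb E\,k_2/\mathbb E\,k_1$ is at least of order $\sqrt m/\log^{3/2}m$.*

*Proof.* Take $d$ sources, each seeded with probability $1/2$, and $d$ sinks, never seeded. Each source has an arc of probability $1/d$ to each sink. The arcs out of any fixed $\lceil3\log_2m\rceil$ sources form a cover, except with probability $m^{-2}$. This gives the bound on $\mathbb E\,k_1$.

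Fix a sink, and let $X\in\{0,1\}^d$ indicate the seeded sources. The sink stays inactive with probability $g^*(X)=(1-1/d)^{|X|}$. Consider probabilities $p$ on its social arcs, at most $d/2$ of them positive, and let $g(X)$ be the corresponding prediction.

The functions $2X_u-1$ with $p_u=0$ are orthonormal and orthogonal to $g$. Each has inner product with $g^*$ of absolute value
$$\frac1{2d}\Bigl(1-\frac1{2d}\Bigr)^{d-1}\ge\frac1{4d}.$$
By Bessel's inequality, $\mathbb E(g-g^*)^2\ge1/(32d)$.

Let $L(p)$ and $L^*$ be the likelihoods of the sink's records under $p$ and under the true model. The arc from $\Omega$ to the sink has probability zero in every fit, so we ignore it. Since
$$\sqrt{gg^*}+\sqrt{(1-g)(1-g^*)}\le1-\tfrac12(g-g^*)^2,$$
we have $\mathbb E\sqrt{L(p)/L^*}\le\exp(-m/(64d))$. Markov's inequality gives
$$\Pr\bigl[L(p)\ge4^{-d}L^*\bigr]\le2^d\exp\bigl(-m/(64d)\bigr). \tag{5}$$

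Any $p$ can be rounded to multiples $\tilde p_u$ of $1/m$, preserving zeros, so that $\tilde p_u\ge(1-1/m)p_u$ and $1-\tilde p_u\ge(1-1/m)(1-p_u)$. Each trace then keeps at least a fraction $(1-1/m)^d$ of its likelihood, so $L(\tilde p)\ge4^{-d}L(p)$.

A fit has $L(p)\ge L^*$. If it keeps at most $d/2$ arcs into some sink, then the event in (5) occurs for one of at most $d(m+1)^d$ pairs of a sink and a grid point. By the choice of $m$, the union bound is $o(1)$. ∎

Finally, independence of the traces is not enough by itself. With arcs of probability 1, the model can generate logs that have the worst-case ratio.

**Theorem 5.** *For large $m$ there is a cascade model with $|D|=m^{O(1)}$ and $\mathbb EN_e=\Theta(m)$ for all $e\in D$, whose logs of $m$ traces have $\mathbb E\,k_2/\mathbb E\,k_1=\Theta(m)$.*

*Proof.* Let $d=m^3$. A node $z$ is always seeded. It has arcs of probability 1 to $d$ middle nodes, and arcs of probability $1/2$ to $d$ sinks. Each middle node is seeded with probability $1/d$ and has an arc of probability $1/d$ to each sink. Sinks are never seeded.

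With probability $1-O(1/m)$, no middle node is seeded twice and some middle node is never seeded. The arcs out of that node and out of $z$ then form a cover of size $3d$. Since $k_1\le2dm$ always, $\mathbb E\,k_1=O(d)$.

Fix a sink $v$. Call a trace *marked* if some middle node is seeded and $v$ acts at step 2. With probability $1-o(1)$, the event above holds, at least $m/4$ traces are marked, $v$ acts at step 3 in some trace, and $v$ is inactive in $n_0\ge1$ traces. In any fit, all weights into $v$ are then finite, and some arc $e^*$ from a middle node to $v$ has positive weight.

Let $M$ be the sum of $r(x_i)$ over the activations of $v$ at step 3. Consider the partial derivative of (1) along the arc from a middle node to $v$. If the node is seeded in a marked trace, with activation $i$, the derivative is $M-n_0+r(x_i)$. Otherwise it is at most $M-n_0$. In either case the derivative at $e^*$, which is zero, is strictly less than $M-n_0+r(\theta_{(z,v)})$.

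Suppose that in some marked trace all seeded middle nodes had weight zero towards $v$. Then $x_i=\theta_{(z,v)}$, so their derivatives would be positive, contradicting (2). Each marked trace thus contributes a different arc into $v$ to the backbone. It follows that $\mathbb E\,k_2\ge(1-o(1))\,dm/4$. The matching upper bound $k_2\le mk_1$ follows from Lemma 1. ∎

## 8. CONCLUSIONS AND FUTURE WORK

The hitting sets that make a log possible also limit the support of its maximum-likelihood network, at a rate set by the uncertainty in the failure counts. Up to logarithmic factors, and under the assumptions of Section 6, the largest ratio between the two sizes is $n$ for arbitrary logs, $\sqrt n$ under sampling noise, and $1/\varepsilon$ under Laplace noise of relative size $\varepsilon$.

Three questions remain. Our upper bounds are in expectation, and we have no concentration result. They concern exact maximizers, whereas EM stopped after finitely many steps can leave small positive probabilities on other arcs. They also use only the randomness of the failures. When successes are rare, using their randomness as well may give a better bound than Corollary 2.
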